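\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist[enumerate]{nosep,label=(\roman*)}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hz}{\mathbb{H}}
\newcommand{\Sz}{\mathbb{S}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\trace}{trace}

\title{An Elementary Proof of the Convergence Theorem\\ for the Symmetric Pure-Influence Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The pure-influence model $\dot X=X^2-\diag(X^2)$ describes the evolution of signed appraisals in a network without self-loops. For nonzero symmetric initial conditions, Cisneros-Velarde, Friedkin, Proskurnikov and Bullo proved that the normalized solution converges and that its number of negative eigenvalues never decreases. They also proved that an initial matrix with exactly one positive eigenvalue leads to structural balance, up to isolated nodes. Their proof rests on a classification of the equilibria and on {\L}ojasiewicz's theorem. We give a short proof that uses neither. It shows that, with one positive eigenvalue, the non-isolated nodes are balanced at every positive time, and that their appraisals diverge in finite time unless the network has only one edge.
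\end{abstract}

\section{Introduction}

\subsubsection*{Problem description and motivation}

A complete signed network is structurally balanced when it consists of one friendly faction or of two friendly factions hostile to each other~\cite{Heider,Harary}. Dynamic models of balance ask how such a pattern can arise from local updates. In the \emph{pure-influence model} of Cisneros-Velarde et al.~\cite{CFPB}, the appraisal $x_{ij}$ changes at the rate $\sum_{k\ne i,j}x_{ik}x_{kj}$, so that only third parties contribute.

The main theorem of that work~\cite[Theorem~5.2]{CFPB} concerns nonzero symmetric initial conditions. It states that the normalized appraisal matrix converges and never loses a negative eigenvalue at a finite time. It also states that, if the initial matrix has exactly one positive eigenvalue, then the network becomes balanced, up to isolated nodes, and the nonzero appraisals diverge in finite time. The last assertion needs the network to have more than one edge (Remark~\ref{rem:edge}). The purpose of this paper is to prove the whole theorem directly from the differential equation.

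\subsubsection*{Further comments on the state of the art}

Continuous-time influence dynamics go back to Ku{\l}akowski et al.~\cite{KGG}. When self-appraisals are included, the equation is $\dot X=X^2$, and its symmetric solutions are found by diagonalizing $X(0)$; see~\cite{MKKS,TVD}. Without self-appraisals the eigenvectors move and this method is lost. A recent survey is~\cite[Section~4.2]{Survey}.

The only proof of the theorem that we know is the one in~\cite{CFPB}. It obtains a limit from {\L}ojasiewicz's theorem on analytic gradient flows~\cite{Loj}. It controls the spectrum by differentiating eigenvalues and eigenvectors, with a separate treatment of zero rows. It then identifies the limit through a classification of all symmetric equilibria, irreducible and reducible, in terms of normalized Stiefel matrices~\cite[Section~4]{CFPB}.

Several devices used below are known. The gradient structure and the change of time in Section~\ref{sec:models} come from~\cite{CFPB}, and we prove them again. Lemma~\ref{lem:sign} is a form of the reverse Cauchy--Schwarz inequality for Lorentzian quadratic forms. Removing the signs of a balanced network is the gauge transformation of~\cite{Altafini}, and congruence by a fundamental matrix is standard for Riccati equations~\cite{Reid}. The passage from a gradient inequality to finite length is due to {\L}ojasiewicz~\cite{Loj}. Direct proofs of gradient inequalities exist for squared norms of moment maps~\cite{Neeman,Woodward,Fisher}. Ours uses Schur's doubly stochastic matrix relating the diagonal to the spectrum~\cite{HJ}, and the splitting into affine pieces familiar from error bounds for complementarity problems~\cite{LT}.

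\subsubsection*{Contributions}

Our main contribution is a direct proof of the statements on balance. A symmetric zero-diagonal matrix with one positive eigenvalue becomes nonnegative after a change of signs. For nonnegative symmetric solutions and distinct $i,j,k$, we prove
\[
x_{ik}(t)\;\ge\;x_{jk}(t)\,\tanh\int_0^t x_{ij}.
\]
On a connected network with at least three nodes, this inequality forces all ratios of appraisals to tend to $1$. It thus gives the existence of the limit, its value and the finite escape time, with no study of equilibria.

Second, we obtain the statement on negative eigenvalues from a single matrix identity, with no eigenvalue perturbation.

Finally, for convergence from an arbitrary nonzero symmetric initial condition, we prove the required gradient inequality by linear algebra and the mean value theorem. No other part of the theorem depends on it. A reader who accepts {\L}ojasiewicz's theorem, as~\cite{CFPB} does, may skip Lemma~\ref{lem:grad} and the appendix.

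\subsubsection*{Paper organization}

Section~\ref{sec:prelim} fixes notation and proves two preliminary facts. Section~\ref{sec:models} recalls the models. Section~\ref{sec:conv} proves the theorem, and Section~\ref{sec:concl} concludes. The gradient inequality is proved in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Matrices and signed graphs}

Let $n\ge3$, and let $\Hz$ be the space of real symmetric $n\times n$ matrices with zero diagonal. We use the inner product $\langle A,B\rangle=\trace(A^\top B)$ and its norm $\|\cdot\|$, and we write $\Sz$ for the unit sphere of $\Hz$. The diagonal part of a matrix $A$ is $\diag(A)$, and the diagonal matrix formed from a vector $v$ is $\diag(v)$. Signs, absolute values and inequalities are taken entrywise.

Eigenvalues are counted with multiplicity. The number of negative eigenvalues of a symmetric matrix is the largest dimension of a subspace on which it is negative definite. In particular, this number is invariant under congruence.

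For $X\in\Hz$, the graph $G(X)$ has nodes $1,\dots,n$ and an edge $\{i,j\}$ of weight $x_{ij}$ whenever $x_{ij}\ne0$.

\subsection{Structural balance}

\begin{definition}[Balance and pre-balance]\label{def:bal}
A signed graph satisfies \emph{structural balance} if it is complete and its nodes have labels $s_i=\pm1$ such that each edge $\{i,j\}$ has sign $s_is_j$.

A nonzero $X\in\Hz$ is \emph{pre-balanced} if the non-isolated nodes of $G(X)$ form a single connected component $N$, and some $s\in\{-1,0,1\}^n$ with support $N$ satisfies $x_{ij}=s_is_j|x_{ij}|$ for all $i,j$.
\end{definition}

The sign condition in pre-balance is Harary's notion of balance for graphs that need not be complete~\cite{Harary}.

\begin{lemma}[One positive eigenvalue implies pre-balance]\label{lem:sign}
Let $X\in\Hz$ have exactly one positive eigenvalue $\lambda$, with eigenvector $v$. Then $X$ is pre-balanced with $s=\sign(v)$.
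\end{lemma}

\begin{proof}
Each component with an edge gives a nonzero diagonal block of trace zero, and hence a positive eigenvalue. So there is exactly one such component.

Scale $v$ so that $v^\top v=\lambda$. Then $vv^\top-X$ is positive semidefinite with diagonal entries $v_i^2$, and its $2\times2$ principal minors give
\[
|v_iv_j-x_{ij}|\le|v_iv_j|.
\]
If $x_{ij}\ne0$, then $v_iv_j$ is therefore nonzero and has the sign of $x_{ij}$. Finally, $v=Xv/\lambda$ vanishes at the isolated nodes.
\end{proof}

\subsection{A positivity principle}

\begin{lemma}[Nonnegative solutions]\label{lem:pos}
Let $\varphi(t,y)$ be continuous and locally Lipschitz in $y$, with $\varphi(t,y)\ge0$ whenever $y\ge0$. Then every solution of $\dot y=\varphi(t,y)$ with $y(0)\ge0$ is entrywise non-decreasing for $t\ge0$.
\end{lemma}

\begin{proof}
The maximal solution of $\dot y=\varphi(t,|y|)$ with the same initial value is non-decreasing, hence nonnegative. It therefore solves the original equation, and uniqueness applies.
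\end{proof}

\section{The models and their gradient structure}\label{sec:models}

\begin{definition}[Pure-influence models~\cite{CFPB}]
The \emph{dissonance function} is $\D(X)=-\trace(X^3)$. The \emph{pure-influence model} on $\Hz$ is
\begin{equation}\label{eq:X}
\dot X=X^2-\diag(X^2),\qquad\text{that is,}\qquad \dot x_{ij}=\sum_{k\ne i,j}x_{ik}x_{kj}\quad(i\ne j).
\end{equation}
The \emph{projected pure-influence model} on $\Sz$ is
\begin{equation}\label{eq:Z}
\dot Z=F(Z):=Z^2-\diag(Z^2)+\D(Z)Z.
\end{equation}
\end{definition}

The gradient of $\D$ on $\Hz$ is $-3(X^2-\diag(X^2))$, and $\langle X^2-\diag(X^2),X\rangle=-\D(X)$. Hence $-3F$ is the component of this gradient tangent to $\Sz$, and the zeros of $F$ are the critical points of $\D|_{\Sz}$. Since $\Sz$ is compact, the solutions of~\eqref{eq:Z} exist for all $t\ge0$. They satisfy
\begin{equation}\label{eq:descent}
\frac{d}{dt}\D(Z)=-3\|\dot Z\|^2.
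\end{equation}
Throughout, $[0,T)$ is the maximal forward interval of existence of the solution $X$ of~\eqref{eq:X}.

\begin{lemma}[Change of time]\label{lem:time}
Let $X(0)\in\Hz$ be nonzero, let $Z(0)=X(0)/\|X(0)\|$, and put $\tau(t)=\int_0^t\|X\|$. Then $\tau$ is an increasing bijection from $[0,T)$ onto $[0,\infty)$, and $X(t)/\|X(t)\|=Z(\tau(t))$.
\end{lemma}

\begin{proof}
The zero matrix is an equilibrium, so $\eta=\|X\|$ never vanishes. For $Y=X/\eta$, differentiation gives $\dot\eta=-\D(Y)\eta^2$ and $\dot Y=\eta F(Y)$. Uniqueness yields $Y=Z\circ\tau$.

Since $|\D|\le1$ on $\Sz$, we have $|\frac{d}{dt}\log\eta|\le\dot\tau$. If $\tau$ were bounded, $\eta$ would stay between two positive constants. The upper bound would give $T=\infty$, and the lower bound would then make $\tau$ unbounded.
\end{proof}

\section{Convergence to balanced equilibria}\label{sec:conv}

Two lemmas precede the theorem. The first contains the main idea.

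\begin{lemma}[Nonnegative appraisals equalize]\label{lem:equal}
Let $X(0)\in\Hz$ be nonnegative with $G(X(0))$ connected, where $n\ge3$. Then $T<\infty$, and all off-diagonal entries of $X$ are positive on $(0,T)$. As $t\uparrow T$, they tend to infinity and their ratios tend to $1$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:pos}, the entries are nonnegative and non-decreasing. For distinct $i,j,k$ we have $\dot x_{ij}\ge x_{ik}x_{kj}$, so $x_{ij}$ is positive on $(0,T)$ whenever $x_{ik}$ and $x_{kj}$ are. Induction on the distance in $G(X(0))$ shows that all off-diagonal entries are positive on $(0,T)$.

Fix $i\ne j$. Put $u=(x_{ik})_{k\ne i,j}$ and $v=(x_{jk})_{k\ne i,j}$, and let $A\ge0$ be $X$ with the rows and columns $i,j$ deleted. Equation~\eqref{eq:X} gives
\[
\dot u=Au+x_{ij}v,\qquad \dot v=Av+x_{ij}u.
\]
With $h_{ij}(t)=\int_0^tx_{ij}$, the vector $y=u\cosh h_{ij}-v\sinh h_{ij}$ therefore satisfies $\dot y=Ay$ and $y(0)=u(0)\ge0$. By Lemma~\ref{lem:pos} it stays nonnegative, which means that
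\begin{equation}\label{eq:tanh}
x_{ik}\ge x_{jk}\tanh h_{ij}\qquad\text{for all distinct }i,j,k.
\end{equation}

Let $\kappa=\min_{i\ne j}\tanh h_{ij}$. On $(0,T)$ this function is non-decreasing with values in $(0,1)$. By~\eqref{eq:tanh}, replacing one endpoint of an edge multiplies its weight by at least $\kappa$. Any edge is reached from any other by at most two replacements, so
\begin{equation}\label{eq:ratio}
x_{ij}\ge\kappa^2x_{kl}\qquad\text{for all }i\ne j,\ k\ne l.
\end{equation}
In particular, $x_{ij}\ge\kappa^2\|X\|/n$. Lemma~\ref{lem:time} gives $\int_0^T\|X\|=\infty$, so every $h_{ij}$ tends to infinity. Thus $\kappa\to1$, and by~\eqref{eq:ratio} all ratios tend to $1$.

Finally, $\dot x_{12}\ge x_{13}x_{32}\ge\kappa^4x_{12}^2$. The positive function $1/x_{12}$ thus has derivative at most $-\kappa^4$, which forces $T<\infty$. Each $x_{ij}$ is non-decreasing and has infinite integral over the bounded interval $[0,T)$, so it tends to infinity.
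\end{proof}

The second lemma is needed only for statement~\ref{it:conv} below. Its proof is in Appendix~\ref{app}.

\begin{lemma}[Gradient inequality]\label{lem:grad}
For every $d\in\R$ there exist $C,\varepsilon>0$ such that
\[
|\D(Z)-d|^{6/7}\le C\|F(Z)\|\qquad\text{for all }Z\in\Sz\text{ with }|\D(Z)-d|<\varepsilon.
\]
\end{lemma}

The five statements of the next theorem are numbered as in~\cite[Theorem~5.2]{CFPB}.

\begin{theorem}[Convergence, negative eigenvalues and balance]\label{thm:main}
Let $X(0)\in\Hz$ be nonzero. Let $X$ solve~\eqref{eq:X} on $[0,T)$, and let $Z$ solve~\eqref{eq:Z} with $Z(0)=X(0)/\|X(0)\|$. Then
\begin{enumerate}
\item\label{it:conv} as $t\to\infty$, $Z(t)$ has a limit, which is a critical point of $\D|_{\Sz}$;
\item\label{it:neg} for $t_1\le t_2$, $Z(t_2)$ has at least as many negative eigenvalues as $Z(t_1)$.
\end{enumerate}
Suppose also that $X(0)$ has exactly one positive eigenvalue or, more generally, is pre-balanced. Take $N$ and $s$ as in Definition~\ref{def:bal}, and put
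\[
n_1=|N|,\qquad Z^*=\frac{ss^\top-\diag(ss^\top)}{\sqrt{n_1(n_1-1)}}.
\]
Then
\begin{enumerate}[start=3]
\item\label{it:Z} $Z(t)\to Z^*$, and $\sign Z(t)=\sign Z^*$ for every $t>0$; thus, for $t>0$, $G(Z(t))$ satisfies structural balance on $N$ and all other nodes are isolated;
\item\label{it:X} $\sign X(t)=\sign Z^*$ for every $t\in(0,T)$;
\item\label{it:blow} if $n_1\ge3$, then $T<\infty$ and $|x_{ij}(t)|\to\infty$ as $t\uparrow T$ for all distinct $i,j\in N$; if $n_1=2$, then $X$ is constant.
\end{enumerate}
\end{theorem}

\begin{proof}
To prove~\ref{it:conv}, let $d$ be the limit of the bounded non-increasing function $\D(Z(t))$, and put $g(t)=\D(Z(t))-d\ge0$. If $g$ vanishes at some time, then $Z$ is constant from that time on, by~\eqref{eq:descent}. Otherwise, \eqref{eq:descent} and Lemma~\ref{lem:grad} give, for large $t$,
\[
-\frac{d}{dt}\,g^{1/7}=\frac37\,g^{-6/7}\|\dot Z\|^2\ge\frac{3}{7C}\|\dot Z\|.
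\]
In both cases $\dot Z=F(Z)$ is integrable on $[0,\infty)$. So $Z(t)$ converges, and $F$ vanishes at the limit.

To prove~\ref{it:neg}, let $U$ solve the linear equation $\dot U=-\frac12\big(Z+\D(Z)I\big)U$ with $U(0)=I$. As a fundamental matrix, $U(t)$ is invertible. By~\eqref{eq:Z},
\[
\frac{d}{dt}\big(U^\top ZU\big)=U^\top\big(\dot Z-Z^2-\D(Z)Z\big)U=-U^\top\diag(Z^2)\,U,
\]
which is negative semidefinite. Hence, once $U^\top ZU$ is negative definite on a subspace, it remains so. Since $U^\top ZU$ is congruent to $Z$, statement~\ref{it:neg} follows.

For the remaining statements, $X(0)$ is pre-balanced, by hypothesis or by Lemma~\ref{lem:sign}. Let $Y$ be the maximal solution of~\eqref{eq:X} on the node set $N$ with $y_{ij}(0)=|x_{ij}(0)|$. Since $s_k^2=1$ on $N$, the matrix with entries $s_is_jy_{ij}(t)$ on $N\times N$ and zeros elsewhere solves~\eqref{eq:X}. By uniqueness it is $X(t)$.

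If $n_1=2$, the sum in the equation for $Y$ is empty and $Y$ is constant. If $n_1\ge3$, Lemma~\ref{lem:equal} applies to $Y$. This proves~\ref{it:blow}. In both cases, the $n_1(n_1-1)$ off-diagonal entries of $Y$ are positive on $(0,T)$ and their ratios tend to $1$. This gives~\ref{it:X} and $X/\|X\|\to Z^*$ as $t\uparrow T$. Lemma~\ref{lem:time} turns these two facts into~\ref{it:Z}.
\end{proof}

\begin{remark}[Networks with one edge]\label{rem:edge}
The arXiv version of~\cite{CFPB} asserts divergence in~\ref{it:blow} without excluding $n_1=2$. The exclusion is necessary. The matrix whose only nonzero entries are $x_{12}=x_{21}=1$ has one positive eigenvalue and is an equilibrium of~\eqref{eq:X}. Theorem~\ref{thm:main} shows that networks with one edge are the only exceptions.
\end{remark}

\begin{remark}[Comparison with the original statement]
Statements~\ref{it:Z} and~\ref{it:X} read the factions and the isolated nodes off $X(0)$, and they replace ``in finite time'' by ``at every positive time.'' Pre-balance is also a strictly weaker hypothesis than having one positive eigenvalue. For example, the path on four nodes with unit weights is pre-balanced and has two positive eigenvalues.
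\end{remark}

\section{Conclusion}\label{sec:concl}

We have proved the convergence theorem for the symmetric pure-influence model using only linear algebra, calculus and the basic theory of ordinary differential equations. When the initial matrix has one positive eigenvalue, the factions are already present at time zero. The dynamics then fill in the missing edges among the non-isolated nodes and equalize the magnitudes. The conjecture in~\cite{CFPB} that generic initial conditions lead to balance is not addressed here: it requires edges to change sign, whereas~\eqref{eq:tanh} is proved only for nonnegative solutions.

\begin{thebibliography}{99}\small

\bibitem{Altafini} C.~Altafini. Consensus problems on networks with antagonistic interactions. \emph{IEEE Transactions on Automatic Control}, 58:935--946, 2013.

\bibitem{CFPB} P.~Cisneros-Velarde, N.~E. Friedkin, A.~V. Proskurnikov, and F.~Bullo. Structural balance via gradient flows over signed graphs. \emph{IEEE Transactions on Automatic Control}, 66:3169--3183, 2021. Our numbering and comments refer to the September 2019 version, arXiv:1909.11281.

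\bibitem{Fisher} J.~Fisher. Morse theory with the norm-square of a hyperk\"ahler moment map. arXiv:1205.4260, 2012.

\bibitem{Harary} F.~Harary. On the notion of balance of a signed graph. \emph{Michigan Mathematical Journal}, 2:143--146, 1953.

\bibitem{Heider} F.~Heider. Attitudes and cognitive organization. \emph{Journal of Psychology}, 21:107--112, 1946.

\bibitem{HJ} R.~A. Horn and C.~R. Johnson. \emph{Matrix Analysis}. Cambridge University Press, 1985.

\bibitem{KGG} K.~Ku{\l}akowski, P.~Gawro\'nski, and P.~Gronek. The Heider balance: a continuous approach. \emph{International Journal of Modern Physics C}, 16:707--716, 2005.

\bibitem{Loj} S.~{\L}ojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. In \emph{Seminari di Geometria 1982--1983}, pages 115--117. Universit\`a di Bologna, 1984.

\bibitem{LT} Z.-Q. Luo and P.~Tseng. Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem. \emph{SIAM Journal on Optimization}, 2:43--54, 1992.

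\bibitem{MKKS} S.~A. Marvel, J.~Kleinberg, R.~D. Kleinberg, and S.~H. Strogatz. Continuous-time model of structural balance. \emph{Proceedings of the National Academy of Sciences}, 108:1771--1776, 2011.

\bibitem{Neeman} A.~Neeman. The topology of quotient varieties. \emph{Annals of Mathematics}, 122:419--459, 1985.

\bibitem{Reid} W.~T. Reid. \emph{Riccati Differential Equations}. Academic Press, 1972.

\bibitem{TVD} V.~A. Traag, P.~Van Dooren, and P.~De Leenheer. Dynamical models explaining social balance and evolution of cooperation. \emph{PLoS ONE}, 8:e60063, 2013.

\bibitem{Survey} G.~Vaccario, P.~J. G\'orski, G.~Andres, M.~S. Mariani, and J.~A. Ho{\l}yst. Structural balance in complex networks: from measurement to dynamics, emergence and implications. arXiv:2611.21963, 2026.

\bibitem{Woodward} C.~T. Woodward. Localization for the norm-square of the moment map and the two-dimensional Yang--Mills integral. arXiv:math/0404413, 2004.

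\end{thebibliography}

\appendix
\section{Supporting proof: the gradient inequality}\label{app}

We write the spectrum of $Z$ as the net outflow of a flow on the complete graph. In these variables, a small gradient places the flow near an affine subspace on which the relevant cubic is constant.

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:grad}}]
Suppose that the lemma fails for some $d$. Then there is a sequence of matrices $Z\in\Sz$, whose index we suppress, along which $g=\D(Z)-d$ is nonzero, $g\to0$, and $\|F(Z)\|=o(|g|^{6/7})$. Put
\[
\delta=\|Z^2+dZ-\diag(Z^2)\|=\|F(Z)-gZ\|.
\]
Then $\delta\le\|F(Z)\|+|g|=o(|g|^{6/7})$. We reach a contradiction by showing that $g=O(\delta^{7/6})$ along a subsequence.

\emph{Step 1: flow variables.} Write $Z=V\diag(\lambda)V^\top$ with $V$ orthogonal and $\lambda_1\ge\dots\ge\lambda_n$. The matrix $B=(v_{ia}^2)$ is doubly stochastic, and the diagonal of $V\diag(\mu)V^\top$ is $B\mu$ for every vector $\mu$. In particular, $B\lambda=0$. So $W=B^\top B$ is symmetric and doubly stochastic, with $W\lambda=0$. Taking $\mu_a=\lambda_a^2+d\lambda_a$, and noting that $\delta$ is the norm of the off-diagonal part of $Z^2+dZ$, we get
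\begin{equation}\label{eq:W}
\lambda_a=\sum_bw_{ab}(\lambda_a-\lambda_b),\qquad
\delta^2=\mu^\top\mu-\mu^\top W\mu=\sum_{a<b}w_{ab}(\mu_a-\mu_b)^2.
\end{equation}

For a real vector $y=(y_e)$ indexed by the pairs $e=(a,b)$ with $a<b$, define
\begin{gather*}
\Lambda_a(y)=\sum_{b>a}y_{ab}-\sum_{b<a}y_{ba},\qquad
\Phi=\sum_a\Big(\frac13\Lambda_a^3+\frac d2\Lambda_a^2\Big),\\
P_{ab}=\Lambda_a-\Lambda_b,\qquad Q_{ab}=\Lambda_a+\Lambda_b+d.
\end{gather*}
These functions do not depend on $Z$. The $P_e$ and $Q_e$ are affine, and $\partial\Phi/\partial y_e=P_eQ_e$.

Associate with $Z$ the vector $f$ given by $f_{ab}=w_{ab}(\lambda_a-\lambda_b)$, and put $p_e=P_e(f)$ and $q_e=|Q_e(f)|$. By~\eqref{eq:W}, $\Lambda(f)=\lambda$, and so
\[
\Phi(f)=\frac d6-\frac g3,\qquad 0\le f_e\le p_e\le2,\qquad \delta^2=\sum_ef_ep_eq_e^2.
\]

Let $m_e=\min(f_e,q_e)$. Dropping the index $e$, we have $m\le p\le2$, $m\le q$ and $mpq^2\le\delta^2$. Hence $m^4\le(mq)^2\le\delta^2$, $(mp)^3\le4\delta^2$ and $(mpq)^2\le mp\,\delta^2$. Therefore
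\begin{equation}\label{eq:m}
m\le\delta^{1/2},\qquad mq\le\delta,\qquad mp\le2\delta^{2/3},\qquad mpq\le2\delta^{4/3}.
\end{equation}

\emph{Step 2: a nearby affine subspace.} Pass to a subsequence along which $f$ converges to some $f^*$ and the set $J=\{e: f_e\le q_e\}$ is fixed. Define
\[
\A=\{y:\ y_e=0\text{ for }e\in J,\quad Q_e(y)=0\text{ for }e\notin J\}.
\]
The vector $f$ satisfies these equations up to the errors $m_e\le\delta^{1/2}\to0$, so $f^*\in\A$. For each $e$, either $y_e$ or $\partial\Phi/\partial y_e$ vanishes identically on $\A$. Thus $\Phi$ is constant on $\A$, with value $\Phi(f^*)=d/6$.

The distance to the solution set of a fixed consistent linear system is at most a constant times the error in its equations. Hence there is $f'\in\A$ with $f-f'=O(\delta^{1/2})$.

\emph{Step 3: the mean value theorem.} For some $\xi$ on the segment from $f'$ to $f$,
\[
-\frac g3=\Phi(f)-\Phi(f')=\sum_e(f_e-f'_e)\,P_e(\xi)\,Q_e(\xi).
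\]
Choose $r=O(\delta^{1/2})$ so that $|f_e-f_e'|\le r$, $|P_e(\xi)|\le p_e+r$ and $|Q_e(\xi)|\le q_e+r$ for all $e$. If $e\in J$, then $|f_e-f'_e|=f_e=m_e$. If $e\notin J$, then $|Q_e(\xi)|\le q_e=m_e$, because $Q_e$ is affine and vanishes at $f'$. In both cases, the term indexed by $e$ has absolute value at most
\[
m(p+r)(q+r)=mpq+r\,mp+r\,mq+r^2m.
\]
By~\eqref{eq:m}, this is $O(\delta^{4/3}+\delta^{7/6}+\delta^{3/2})$. So $g=O(\delta^{7/6})=o(|g|)$, which contradicts $g\ne0$.
\end{proof}

\end{document}
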